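# A square root law for convex hull defining formulations of integer programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer programming; Integer polytope; Signed measure; Extended formulation; Macbeath region; Convex hull

**Abstract.** The convex hull of a finite set is the set of means of probability measures on it, a description with one inequality per feasible point. We show that for general integer variables, signed measures reduce the worst case to about its square root. For all $n$ and all $q\ge 4$, the convex hull of any subset of $\{0,\dots,q\}^n$ has a linear extended formulation with at most $(Cq\log\log q)^{n/2}\log^3 q$ inequalities, where $C$ is an absolute constant. The worst case is therefore $q^{(1/2+o(1))n}$ as $n$ and $q$ both tend to infinity. In fixed dimension $n\ge2$, the worst case over lattice polytopes of normalized volume at most $V$ is $V^{(n-1)/(2(n+1))}$, to within a factor $O(\sqrt{\log V})$. These are existence results, and the first bound is informative only when $q$ exceeds an absolute constant.

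## 1. Introduction

The geometric method of [17], extended to general integer sets in [5], rests on the fact that a point lies in the convex hull of a finite set exactly when it is the mean of a probability measure on that set. From this point of view, developed in [16], a lifting method replaces the probability measure by a signed measure and keeps only some of the nonnegativity conditions. It is natural to ask how many conditions must be kept to recover the convex hull of an arbitrary feasible set.

Lower bounds come from counting. It is shown in [11] that some subsets of $\{0,1\}^n$ need $2^{(1/2-o(1))n}$ inequalities, and the argument was carried over to lattice polygons in [7] and to general families in [2]. (Explicit examples needing $2^{\Omega(n)}$ appear in [10].) Counting gives only the square root of the number of available vertices, while the general upper bounds in the literature stay close to that number itself. For 0/1 sets the bound $O(2^n/n)$ appears in [2], and the problem of improving its exponent is posed in [8]. Polynomial savings are known for polygons, where $N$ vertices need $O(N^{2/3})$ inequalities [12]. The square root is attained for cyclic polygons and for certain random polytopes of fixed dimension [9].

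Here we will show that for general integer variables the counting bound has the correct exponent. Let $f(n,q)$ be the largest extension complexity of the convex hull of a subset of $\{0,\dots,q\}^n$. We will prove that there are absolute constants $c,C>0$ such that, for all $n\ge1$ and $q\ge4$,

$$\frac{c\,q^{n/2-1}}{\sqrt{n^3\log q}}\;\le\; f(n,q)\;\le\;(Cq\log\log q)^{n/2}\log^3 q. \tag{1}$$

Nothing is assumed about the constraints defining the set, and $q$ may be a large constant while $n$ grows. The constant $C$ is large, so our method gives nothing for binary variables. In fixed dimension we will obtain the exact exponent in terms of the volume (Theorems 18 and 19).

One idea is taken from [12] and [9]: a single nonnegativity condition can serve many distant parts of a polytope, because an inequality that is nearly tight on one part has slack to spare on the others. In [9] this depends on the vertices being spread over a sphere or near one. Our main task is to do without such regularity. We use Macbeath regions in the manner of [6,4], but we measure them by lattice points rather than by volume.

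## 2. Integer programming and signed measures

We begin by fixing terminology. Logarithms are to base 2.

**Definition 1.**

1. A *lattice polytope* $P$ is the convex hull of a nonempty finite set $F\subseteq\mathbb Z^n$. If $P$ has dimension $d$, its *normalized volume* is $d!$ times its volume in its affine hull, measured relative to the integer points of that hull.
2. The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a system of linear inequalities and equations whose solution set has $P$ as an affine image.
3. An affine function $s$ is *valid* if $s\ge0$ on $P$, and *tight* if its minimum on $P$ is 0. Its linear part is written $\bar s$.
4. Let $\mathcal G$ be a finite family of nonnegative functions on $F$. A function on $F$ is *generated* by $\mathcal G$ if it is a nonnegative combination of members of $\mathcal G$. The family is *complete* if it generates every valid function.
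5. A *signed measure* on $F$ is a map $\chi:F\to\mathbb R$. We write $\chi(g)=\sum_{y\in F}\chi(y)g(y)$.

The next lemma is a signed version of Lemma 4 in [17]. It is also one direction of the factorization theorem of [15].

**Lemma 2.** *If $\mathcal G$ is complete, then $x\in P$ iff there is a signed measure $\chi$ on $F$ with*

$$\chi(1)=1,\qquad \sum_{y\in F}\chi(y)\,y=x,\qquad \chi(g)\ge0\quad\forall g\in\mathcal G.$$

*In particular, $\mathrm{xc}(P)\le|\mathcal G|$.*

**Proof.** If $x\in P$, any probability measure on $F$ with mean $x$ will do. Conversely, the conditions give $s(x)=\chi(s)\ge0$ for every valid $s$, so $x\in P$. ■

**Remark 3.** We always put the constant 1 in $\mathcal G$, so only tight functions need to be generated. Given a tight $s$, we will reproduce its smallest values exactly, using the classes of a few hash functions. This disturbs the values at the other points. The disturbance will be repaired on sets where $s$ is larger and nearly constant. Sections 3 and 4 show that one short list of such sets serves every $s$.

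## 3. Caps, centers and tiles

In Sections 3–5 we fix a lattice polytope $P\subseteq\mathbb R^n$, the set $F=P\cap\mathbb Z^n$, and an integer $h\ge1$. We put $\varepsilon=1/(2^h-1)$. The notation $A\lesssim B$ means $A\le C^nB$ for an absolute constant $C$.

**Definition 4.**

1. For $j\ge0$ let $L_j=(2^jh)^{-1}\mathbb Z^n$, and let $E=\sup_{j\ge0}2^{-jn}|P\cap L_j|$. This number is finite and at least $|F|$.
2. For $s$ tight and $\tau\ge0$, the *cap* $K(s,\tau)$ is $\{y\in P:s(y)\le\tau\}$.
3. We measure caps by
$$\varphi_j(s,\tau)=\max_{i\ge j}\,4^{-in}|K(s,\tau)\cap L_i|,\qquad \varphi=\varphi_0 .$$

Every cap contains a vertex of $P$, and the $i$th term in the maximum is at most $2^{-in}E$. Thus the maximum is attained and $\varphi\ge1$. Only finitely many $i$ can matter for $\varphi$, so $\varphi$ takes finitely many values. It is nondecreasing and right continuous in $\tau$.

**Lemma 5.** (a) *$\varphi_j(s,2\tau)\le4^n\varphi_j(s,\tau)$.*

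(b) *The set $X=F\cap K(s,\tau)$ satisfies $|X|\le\varphi(s,\tau)$ and $|X-X|\le\varphi(s,\tau)^{1+\varepsilon}$.*

**Proof.** (a) Let $x^*$ be a vertex with $s(x^*)=0$. The map $y\mapsto(y+x^*)/2$ sends $K(s,2\tau)\cap L_i$ injectively into $K(s,\tau)\cap L_{i+1}$.

(b) The first bound is clear. Let $N_l$ be the size of the $l$-fold sumset of $X$, with $N_0=1$. Ruzsa's triangle inequality $|A|\,|B-B|\le|A+B|^2$ (see [14]) gives $N_{l+1}^2\ge N_l|X-X|$. By induction $N_h\ge|X-X|^{1-2^{-h}}$. Finally $N_h\le|K(s,\tau)\cap L_0|\le\varphi(s,\tau)$. ■

By part (a), multiplying $\tau$ by an absolute constant changes $\varphi_j$ by a factor $\lesssim1$. We will use this without further comment. We also need a standard packing bound.

**Lemma 6.** *Let $M=-M$ be compact and convex, of dimension at most $n$, and let $\lambda\ge1$. A subset of $\lambda M$ whose pairwise differences lie outside $M$ has at most $(2\lambda+1)^n$ elements. Moreover $|\lambda M\cap L|\le(2\lambda+1)^n|M\cap L|$ for every lattice $L$.*

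**Proof.** The translates of $M/2$ by the elements are disjoint and lie in $(\lambda+\frac12)M$. Comparing volumes in the span of $M$ gives the first claim. For the second, take a maximal such subset of $\lambda M\cap L$. The translates of $M\cap L$ by its elements cover $\lambda M\cap L$. ■

For $z\in P$ let $M(z)=\{d:z\pm d\in P\}$, so that $z+M(z)$ is the Macbeath region of $z$. Equivalently,

$$d\in M(z)\iff|\bar s(d)|\le s(z)\ \text{ for every valid } s. \tag{2}$$

**Definition 7.**

1. For each $j$, fix a maximal set of points $z\in P\cap L_j$ for which the sets $z+M(z)/3$ are pairwise disjoint. These are the *centers of level $j$*. A center is understood to carry its level with it. Its *weight* is $w(z)=4^{-jn}|M(z)\cap L_j|$.
2. For $\tau>0$, a center $z$ *fits* $(s,\tau)$ if $s(z)\le2\tau$ and $w(z)\ge80^{-n}\varphi(s,\tau)$.
3. For each center $z$, fix a maximal subset of $F$ whose pairwise differences lie outside $M(z)/32$. Its elements are the *anchors* of $z$. Fix a partition of $F$ into sets $T$, one for each anchor $c$, with $c\in T\subseteq c+M(z)/32$. These are the *tiles* of $z$. A tile carries its center, level and anchor with it.
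4. A tile with center $z$ and anchor $c$ is *active* for $(s,\tau)$ if $z$ fits $(s,\tau)$ and $s(c)\le2\tau$.

If $z$ fits $(s,\tau)$, then by (2) each of its tiles $T$, with anchor $c$, satisfies

$$|s(x)-s(c)|\le\tau/16\qquad\forall x\in T. \tag{3}$$

**Lemma 8.** *For every tight $s$ and every $\tau>0$, some center fits $(s,\tau)$.*

**Proof.** Let $i$ attain the maximum defining $\varphi(s,\tau)$. Put $Y=K(s,\tau)\cap L_i$ and $j=i+1$. Midpoints of pairs from $Y$ lie in $K(s,\tau)\cap L_j$, which has at most $4^n|Y|$ elements. Some point $z'$ of this set is therefore the midpoint of at least $4^{-n}|Y|$ ordered pairs, and so $|M(z')\cap L_j|\ge4^{-n}|Y|$.

By maximality, there is a center $z$ of level $j$ such that $z+M(z)/3$ meets $z'+M(z')/3$. Evaluating at a common point shows that the values of any valid function at $z$ and $z'$ are within a factor 2 of each other. Hence $s(z)\le2\tau$, and $M(z')\subseteq2M(z)$ by (2). Lemma 6 now gives

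$$w(z)\ge4^{-jn}5^{-n}4^{-n}|Y|=80^{-n}\varphi(s,\tau).\qquad■$$

On a tile, a few functions generate every affine function that is comfortably positive there.

**Lemma 9.** *Each tile $T$, with center $z$ and anchor $c$, has a family of at most $5^n+1$ nonnegative "test functions" on $T$, including the constant 1, with the following property. If $z$ fits $(s,\tau)$, then they generate every affine $g$ with $\bar g=\pm\bar s$ and $g(c)\ge\tau/8$.*

**Proof.** Let $B$ be the set of linear functionals on the span of $M(z)$ that are at most 1 on $M(z)$. By Lemma 6 there is a set $\mathcal N\subseteq B$ of size at most $5^n$ with $B\subseteq\mathcal N+B/2$. Iterating this inclusion gives $B\subseteq2\,\mathrm{Conv}(\mathcal N)$.

Take the constant 1 and the functions $g_v(x)=\frac1{32}+v(x-c)$ for $v\in\mathcal N$. They are nonnegative on $T$. By (2), the restriction of $\bar g$ to the span of $M(z)$ lies in $2\tau B$, so it equals $4\tau\sum_v\mu_vv$ for some convex multipliers $\mu_v$. On $T$ we then have $g=(g(c)-\tau/8)+4\tau\sum_v\mu_vg_v$. ■

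**Lemma 10.** *Let $K=K(s,\tau)$ and $\mu>0$.*

(a) *The number of centers of level $j$ in $K$ with weight at least $\mu$ is $\lesssim\varphi_j(s,\tau)/\mu$.*

(b) *A center $z\in K$ of level $j$ has $\lesssim\varphi_j(s,\tau)/w(z)$ anchors in $K$.*

**Proof.** (a) The sets $(z+M(z)/3)\cap L_j$ are disjoint and lie in $K(s,2\tau)$. By Lemma 6, each has $\gtrsim4^{jn}\mu$ elements.

(b) For each anchor $c\in K$, consider the set $\{(c+z+d)/2:d\in(M(z)/64)\cap L_j\}$. These sets are disjoint, since differences of anchors lie outside $M(z)/32$. They lie in $K(s,2\tau)\cap L_{j+1}$, and each has $\gtrsim4^{jn}w(z)$ elements. ■

## 4. Counting tiles that occur together

Put $m=\sqrt E$. Call a tile *heavy* if it is active for some $(s,\tau)$ with $\varphi(s,\tau)\ge m$. Call a triple of tiles $(T_0,T,T')$ *admissible* if $T_0$ is heavy and, for some tight $s$ and some $\tau>0$:

- $T$ is active for $(s,\tau)$;
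- $T'$ is active for $(s,2\tau)$;
- the center and anchor of $T_0$ lie in $K(s,2\tau)$.

The repairs mentioned in Remark 3 will be indexed by admissible triples, and we must show that there are only $\lesssim E/m$ of them. The reason is that a valid function which is small at an average of a few points is small at each of them. Knowing the average therefore leaves few choices for the tiles.

For $u\in P$ let

$$W(u)=\{y\in P: s(y)\le8s(u)\text{ for every valid }s\}.$$

A tile is *attached* to $u$ if its center and anchor lie in $W(u)$ and it is active for some $(s,\tau)$ with $s(u)\le4\tau$.

**Lemma 11.** *For every $u\in P$ and every $j$, the number of tiles of level $j$ attached to $u$ is $\lesssim1$.*

**Proof.** Consider all pairs $(s,\tau)$ that witness such an attachment. Each satisfies $W(u)\subseteq K(s,32\tau)$. Choose one, $(s^*,\tau^*)$, with $\varphi(s^*,\tau^*)$ least. The centers of all the attached tiles lie in $K(s^*,32\tau^*)$ and have weight at least $80^{-n}\varphi(s^*,\tau^*)$. By Lemma 10(a) there are $\lesssim1$ of them.

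Fix one such center $z$ and a witness $(s,\tau)$ that it fits. The center and all the relevant anchors lie in $K(s,32\tau)$. By Lemma 10(b) there are $\lesssim\varphi(s,\tau)/w(z)\lesssim1$ such anchors. ■

**Lemma 12.** *The number of heavy tiles of level $j$ whose center and anchor lie in $K(s,\tau)$ is $\lesssim\varphi_j(s,\tau)/m$.*

**Proof.** For such a tile $T$, with center $z$ and anchor $c$, let

$$B(T)=\{(c+z+d)/2:\ d\in(M(z)/2)\cap L_j\}.$$

This is a subset of $K(s,2\tau)\cap L_{j+1}$ with $\gtrsim4^{jn}m$ elements. For $u\in B(T)$ and any valid $s'$, (2) gives

$$\tfrac12s'(c)+\tfrac14s'(z)\le s'(u)\le\tfrac12s'(c)+\tfrac34s'(z).$$

The left inequality puts $c$ and $z$ in $W(u)$. The right one gives $s'(u)\le4\tau'$ whenever $T$ is active for $(s',\tau')$. So $T$ is attached to $u$, and by Lemma 11 each point lies in $\lesssim1$ of the sets $B(T)$. The number of tiles is thus $\lesssim|K(s,2\tau)\cap L_{j+1}|/(4^{jn}m)\lesssim\varphi_j(s,\tau)/m$. ■

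**Lemma 13.** *The number of admissible triples is $\lesssim E/m$.*

**Proof.** For each admissible triple fix a witness $(s,\tau)$. The three centers and three anchors $y_1,\dots,y_6$ lie in $K=K(s,4\tau)$. Let $j_0,j,j'$ be the levels of $T_0,T,T'$, and let $J$ be the largest of them. We claim that

$$\varphi_{j_0}(s,4\tau)\lesssim\varphi_J(s,4\tau). \tag{4}$$

This is trivial if $J=j_0$. Otherwise $J$ is the level of the center $z$ of $T$ or of $T'$. Then $z+M(z)\subseteq K(s,8\tau)$, so $\varphi_J(s,8\tau)\ge w(z)\ge80^{-n}\varphi(s,\tau)$. As $\varphi\ge\varphi_{j_0}$, (4) follows.

Choose $i\ge J$ attaining the maximum in $\varphi_J(s,4\tau)$, and call $(j_0,j,j',i)$ the *type* of the triple. Associate with the triple the set

$$U=\{(y_1+\dots+y_6+2y)/8:\ y\in K\cap L_i\}\subseteq K\cap L_{i+3}.$$

By (4), $|U|\gtrsim4^{in}\varphi_{j_0}(s,4\tau)$. For every $u\in U$, all six points lie in $W(u)$, and both $T$ and $T'$ are attached to $u$.

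Now fix a type and a point $u\in P\cap L_{i+3}$, and consider the triples of that type whose set $U$ contains $u$. If there are any, pick one whose set $U^*$ is smallest, with witness $(s^*,\tau^*)$. By Lemma 11 there are $\lesssim1$ possibilities for $T$ and for $T'$. The center and anchor of $T_0$ lie in $W(u)\subseteq K(s^*,32\tau^*)$. By Lemma 12, the number of possibilities for $T_0$ is

$$\lesssim\varphi_{j_0}(s^*,4\tau^*)/m\lesssim4^{-in}|U^*|/m.$$

The sum of $1/|U|$ over these triples is therefore $\lesssim4^{-in}/m$.

Summing over $u$ counts each triple of the given type exactly once. Their number is thus $\lesssim4^{-in}|P\cap L_{i+3}|/m\lesssim2^{-in}E/m$. For each $i$ there are at most $(i+1)^3$ types, and $\sum_i(i+1)^32^{-in}$ is bounded by an absolute constant. ■

## 5. The formulation

By Lemma 10(b) there is an integer $N\lesssim1$ such that a center fitting $(s,\tau)$ has at most $N$ tiles active for $(s,\tau)$. The last ingredient is a supply of hash functions.

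**Lemma 14.** *There are positive integers $R,r\lesssim\log(2E)$ for which the following holds, with $\ell=2Nr$ and $p=\lceil4\ell m^{1+\varepsilon}\rceil$. There exist $R$ "batches", each consisting of $\ell$ maps $F\to\{0,\dots,p-1\}$, such that:*

(a) *Whenever $\varphi(s,\tau)<m$, all the maps of some batch are injective on $F\cap K(s,\tau)$.*

(b) *For every batch, every heavy tile $T_0$ with at most $m$ points, and every $x\in F\setminus T_0$, at most $r$ maps of the batch give $x$ the same value as some point of $T_0$.*

**Proof.** Choose all the maps independently, each of the form $x\mapsto\lfloor p\{a\cdot x\}\rfloor$, where $a$ is uniform in $[0,1)^n$ and braces denote the fractional part. Distinct points $x,x'$ can receive the same value only if $a\cdot(x-x')$ is within $1/p$ of an integer. This event depends only on $x-x'$ and has probability $2/p$.

For a set $X$ as in (a), Lemma 5(b) shows that a given batch fails with probability at most $2\ell m^{1+\varepsilon}/p\le\frac12$. Halfspaces cut at most $(|F|+1)^{n+1}\le(2E)^{n+1}$ subsets from $F$. So with $R=\lceil(n+1)\log(2E)\rceil+2$, (a) fails with probability at most $\frac14$.

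For a given batch, tile and point, (b) fails with probability at most $\binom\ell r(2m/p)^r\le2^{-r}$. Lemma 12, applied to the cap $P$ and summed over $j$, shows that there are $\lesssim E$ heavy tiles. There are thus $\lesssim RE^2$ events to avoid, and for a suitable $r\lesssim\log(2E)$ their total probability is at most $\frac14$. ■

We are now in a position to prove the main theorem.

**Theorem 15.** *There is an absolute constant $C$ such that, for every lattice polytope $P\subseteq\mathbb R^n$ and every integer $h\ge1$,*

$$\mathrm{xc}(P)\le C^nE^{(1+\varepsilon)/2}\log^3(2E),$$

*where $\varepsilon=1/(2^h-1)$ and $E=\sup_{j\ge0}2^{-jn}|2^jhP\cap\mathbb Z^n|$.*

**Proof.** We may assume $|F|\ge m$, since $\mathrm{xc}(P)\le|F|$. Given a batch, let $k(x',x)$ be the fraction of its maps that give $x'$ and $x$ the same value.

The family $\mathcal G$ contains the constant 1 and the indicator of every fiber of every map in every batch. For each batch and each admissible triple $(T_0,T,T')$, it also contains the following functions of $x\in T\cap T'$, extended by zero to $F$:

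1. each test function of $T$;
2. $\sum_{x'\in T_0}g(x')k(x',x)$, for each test function $g$ of $T_0$;
3. the positive part of $\frac1{2N}-\sum_{x'\in T_0}k(x',x)$.

All these functions are nonnegative. There are at most $R\ell p\lesssim m^{1+\varepsilon}\log^3(2E)$ fibers, and by Lemma 13 there are $\lesssim RE/m$ other functions. It remains to show that $\mathcal G$ generates every tight $s$.

*Scales.* Let $\tau^*$ be the least $\tau\ge0$ with $\varphi(s,\tau)\ge m$. If $\tau^*>0$, put $\tau_0=\tau^*$. If $\tau^*=0$, let $\tau_0>0$ be smaller than every positive value of $s$ on $F$. For each $t\ge0$ put $\tau_t=2^t\tau_0$, and use Lemma 8 to choose a center fitting $(s,\tau_t)$.

Call a tile of this center *low* at scale $t$ if its anchor satisfies $s(c)\le\frac34\tau_t$, and *high* otherwise. Let $X_t$ be the union of the low tiles. By (3),

$$F\cap K(s,\tfrac12\tau_t)\subseteq X_t\subseteq K(s,\tfrac{13}{16}\tau_t). \tag{5}$$

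Hence $\emptyset\ne X_0\subseteq X_1\subseteq\cdots$, and $X_t=F$ for large $t$. So $F\setminus X_0$ is partitioned into nonempty *pieces* $T\cap T'$, where $T$ is high at some scale $t$ and $T'$ is low at scale $t+1$.

For such a piece, (3) and (5) show that the anchor of $T$ satisfies $s(c)\le\frac{27}{16}\tau_t$. Thus $T$ is active for $(s,\tau_t)$, and $T'$ is active for $(s,2\tau_t)$. The low tiles $T_0$ at scale 0 are heavy, their centers and anchors lie in $K(s,2\tau_0)$, and their number $N_0$ lies between 1 and $N$. Every resulting triple $(T_0,T,T')$ is therefore admissible.

By Lemma 9, the functions of the first kind generate the restriction of $s-\tau_0/2$ to each piece. They also include the indicator of each piece. If $\tau^*=0$, then $s$ vanishes on $X_0$ by (5), and we are done.

*The smallest values.* Suppose $\tau^*>0$. Then $\varphi(s,\frac{13}{16}\tau_0)<m$. By (5), Lemma 5(b) and Lemma 14(a), we have $|X_0|<m$, and there is a batch whose maps are all injective on $X_0$. Using that batch, define

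$$b(x)=\sum_{x'\in X_0}s(x')k(x',x).$$

This function is generated by the indicators of the fibers, and $b=s$ on $X_0$.

*The repair.* On any piece we have the identity

$$\begin{aligned}s(x)-b(x)={}&\Big(s(x)-\frac{\tau_0}2\Big)+\frac{\tau_0}{2}\Big(1-\frac{N_0}N\Big)\\&+\sum_{T_0}\sum_{x'\in T_0}\big(\tau_0-s(x')\big)k(x',x)+\tau_0\sum_{T_0}\Big(\frac1{2N}-\sum_{x'\in T_0}k(x',x)\Big),\end{aligned}$$

where $T_0$ runs over the low tiles at scale 0. The first two terms are generated by functions of the first kind. By Lemma 9 the test functions of $T_0$ generate $\tau_0-s$ on $T_0$, so the third term is generated by functions of the second kind. Finally, each map is injective on $T_0$, so Lemma 14(b) gives $\sum_{x'\in T_0}k(x',x)\le r/\ell=1/(2N)$. The last term is thus generated by functions of the third kind.

Summing over the pieces shows that $s-b$ is generated, and hence so is $s$. Lemma 2 completes the proof. ■

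**Corollary 16.** *There is an absolute constant $C$ such that:*

(a) *For $q\ge4$, every nonempty $S\subseteq\{0,\dots,q\}^n$ satisfies $\mathrm{xc}(\mathrm{Conv}(S))\le(Cq\log\log q)^{n/2}\log^3q$.*

(b) *Every $n$-dimensional lattice polytope $P\subseteq\mathbb R^n$ of normalized volume $V$ satisfies $\mathrm{xc}(P)\le C^n\sqrt V\log^4(4V)$.*

**Proof.** (a) Take $h=\lceil\log\log q\rceil$. Then $E\le(hq+1)^n\le q^{2n}$ and $\varepsilon\le2/\log q$. So $E^{\varepsilon/2}\le4^n$ and $\log(2E)\lesssim\log q$.

(b) By [13], $|tP\cap\mathbb Z^n|=\sum_{i=0}^n a_i\binom{t+n-i}n$ with $a_i\ge0$ and $\sum_ia_i=V$. Hence $E\le V\binom{h+n}n\le2^{h+n}V$. Taking $h=\lceil\log\log(4V)\rceil$ gives $E\lesssim V\log(4V)$ and $E^\varepsilon\lesssim1$. ■

## 6. Fixed dimension

When the dimension is fixed we can also exploit the fact that vertices are scarce among lattice points. In this section implied constants depend only on $n$, and $\beta_d=(d-1)/(d+1)$. We will use two classical facts, for $2\le d\le n$.

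**(A)** A $d$-dimensional lattice polytope of normalized volume $V$ has $O(V^{\beta_d})$ vertices [1].

**(B)** Let $P$ be a $d$-dimensional convex body of volume $V$, and let $0<v\le2V$. There are $O((V/v)^{\beta_d})$ compact convex subsets of $P$, each of volume $O(v)$, such that every cap of $P$ of positive volume at most $v$ lies in one of them. This is the economic cap covering theorem, together with the standard bound on the volume of the wet part [4,3].

Let $F$ now be the vertex set of a lattice polytope $P$, and let $m\ge2$ be an integer. A *sketch* consists of a set $I\subseteq F$ with $|I|\le m$ and $O(1)$ nonnegative functions on $F$. It *serves* $s$ if, for some $\tau$ with $0\le\tau\le\max_Fs$, its functions generate both

$$(\tau-s)1_I\qquad\text{and}\qquad(s-\tau/4)1_{F\setminus I}.$$

**Lemma 17.** *If $P$ has dimension $d\le n$, normalized volume $V$ and more than $m$ vertices, then $O(V^{\beta_d}/m)$ sketches suffice to serve all tight functions.*

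**Proof.** Note that $d\ge2$, and that $V^{\beta_d}/m=\Omega(1)$ by (A). We argue by induction on $d$, working in the affine hull of $P$. The zero function is served with $I=\emptyset$.

For any other tight $s$, let $\theta>0$ be the least number such that $F\cap K(s,\theta)$ has more than $m$ points and has dimension $d$. Let $v$ be the power of 2 for which $K=K(s,\theta)$ has normalized volume in $(v/2,v]$. Then $v\ge1$, and $v^{\beta_d}=\Omega(m)$ by (A).

Let $Q\supseteq K$ be one of the sets given by (B). If $y\in Q$ and $s(y)=t\theta$ with $t>1$, then the cone from $y$ over the largest level section of $s$ in $K$ has volume at least $(t-1)\mathrm{vol}(K)/d$. This cone lies in $Q$, so $s=O(\theta)$ on $Q$.

For each $Q$ fix a simplex of maximum volume in $Q$, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. By maximality, $|\lambda_i|\le1$ on $Q$. A point $x\in P$ with $s(x)=t\theta$, $t>1$, equals $ty-(t-1)x^*$, where $x^*$ is a zero of $s$ in $P$ and $y\in K$. Hence $|\lambda_i|\le2\max(1,s/\theta)$ on $P$.

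Write $s/\theta=\sum_ia_i\lambda_i$, so that $0\le a_i=O(1)$. The vector $a$ lies in one of $O(1)$ cubes of the grid with side $1/(20(d+1))$. The corners of that cube define affine functions $\sigma$. The function $s/\theta$ is a convex combination of them, and each satisfies

$$|\sigma-s/\theta|\le\tfrac1{10}\max(1,s/\theta)\quad\text{on }P.$$

Let $\sigma_0$ be the first corner in a fixed order, and put $I_1=\{x\in F:\sigma_0(x)\le\frac12\}$. This set contains the zeros of $s$ in $F$. On $I_1$ we have $s\le0.6\,\theta$, and every $\sigma$ is at most $0.7$. On $F\setminus I_1$ we have $s\ge0.4\,\theta$, and every $\sigma$ is at least $0.3$. So the functions

$$(1-\sigma)1_{I_1},\qquad(\sigma-\tfrac14)1_{F\setminus I_1},\qquad1_{F\setminus I_1} \tag{6}$$

are nonnegative, and they generate $(\theta-s)1_{I_1}$ and $(s-\theta/4)1_{F\setminus I_1}$. They depend only on $Q$ and the grid cube.

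If $|I_1|\le m$, we have a sketch serving $s$ with $\tau=\theta$. Otherwise $I_1$ has dimension less than $d$, by the choice of $\theta$. (For $d=2$ this case cannot occur.) Its convex hull has normalized volume at most $v$, since $K$ contains a $d$-dimensional iterated lattice pyramid over it. By induction, one of $O(v^{\beta_{d-1}}/m)$ sketches for $I_1$ serves the restriction of $s$, with some $\tau<\theta$. Extending its functions by zero and adding those in (6) gives a sketch for $F$ that serves $s$.

The number of sketches used is

$$O\Big(1+\sum_v(V/v)^{\beta_d}\big(1+v^{\beta_{d-1}}/m\big)\Big),$$

where $v\ge1$ runs over powers of 2 with $v^{\beta_d}=\Omega(m)$. Since $\beta_{d-1}<\beta_d$, both geometric series sum to $O(V^{\beta_d}/m)$. ■

**Theorem 18.** *For fixed $n\ge2$, every $n$-dimensional lattice polytope of normalized volume at most $V$, where $V\ge2$, has extension complexity $O\big(V^{(n-1)/(2(n+1))}\sqrt{\log V}\big)$.*

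**Proof.** Let $m=1+\lceil(V^{\beta_n}/\log V)^{1/2}\rceil$. We may assume $|F|>m$, and we take the sketches of Lemma 17.

Choose $\ell=O(\log V)$ independent, uniformly random maps from $F$ to a set of size $10m$. By Hoeffding's inequality and a union bound, we can arrange the following. For every sketch, with set $I$, and every $x\in F$, at most $\ell/5$ of the maps give $x$ the same value as some point of $I\setminus\{x\}$.

Given a sketch and $x'\in I$, consider the maps that separate $x'$ from the rest of $I$. There are at least $4\ell/5$ of them. Let $k(x',x)$ be the fraction of these that give $x$ and $x'$ the same value. For $x\notin I$, each map contributes for at most one $x'$, so $\sum_{x'\in I}k(x',x)\le\frac14$.

Suppose the sketch serves $s$. The function $b(x)=\sum_{x'\in I}s(x')k(x',x)$ is generated by the indicators of the fibers, and it equals $s$ on $I$. On $F\setminus I$,

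$$s(x)-b(x)=\Big(s(x)-\frac\tau4\Big)+\sum_{x'\in I}\big(\tau-s(x')\big)k(x',x)+\tau\Big(\frac14-\sum_{x'\in I}k(x',x)\Big).$$

The first term is generated by the functions $g$ of the sketch, and the second by the functions $\sum_{x'\in I}g(x')k(x',x)$. The third is a nonnegative multiple of one nonnegative function determined by the sketch. We set all of these to zero on $I$. Together with the fibers and the constant 1, they form a complete family of size $O(V^{\beta_n}/m+m\log V)$, which is the stated bound. ■

## 7. Sharpness

We will apply the following form of the counting bound, from Theorem 1 of [2]. Let $\mathcal P$ be a finite family of at least two polytopes of positive dimension in $\mathbb R^n$. Suppose that they lie in a ball of radius $\rho$ and have pairwise Hausdorff distance at least $\Delta$. Then some $P\in\mathcal P$ satisfies

$$\mathrm{xc}(P)^2\ge\frac{c_0\log|\mathcal P|}{n\,\big(1+\log(2\rho/\Delta)+\log\log|\mathcal P|\big)}, \tag{7}$$

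where $c_0>0$ is an absolute constant.

**Theorem 19.** (a) *The bounds (1) hold for all $n\ge1$ and $q\ge4$. In particular, $\log f(n,q)/(n\log q)\to\frac12$ as $\min(n,q)\to\infty$.*

(b) *Fix $n\ge2$. The largest extension complexity of an $n$-dimensional lattice polytope of normalized volume at most $V$, where $V\ge2$, is within a factor $O(\sqrt{\log V})$ of $V^{(n-1)/(2(n+1))}$.*

**Proof.** The upper bounds are Corollary 16(a) and Theorem 18.

(a) Some sphere about the origin contains a set $S$ of at least $(q+1)^n/(nq^2+1)\ge q^{n-2}/n$ points of $\{0,\dots,q\}^n$. The lower bound is trivial if $|S|<3$. Otherwise, distinct $x,y\in S$ satisfy $x\cdot y\le x\cdot x-1$. So each point of $S$ has distance at least $1/(q\sqrt n)$ from the convex hull of the others.

Let $\mathcal P$ consist of the convex hulls of the subsets of $S$ with at least two elements. Then $\log|\mathcal P|\ge|S|/2$ and $\log\log|\mathcal P|\le n\log(q+1)$. Applying (7) with $\rho=1/\Delta=q\sqrt n$ gives the lower bound in (1).

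(b) We may assume that $V$ is large. Let $S=\{(y,\|y\|^2):y\in\{0,\dots,r\}^{n-1}\}$, where $r=\Theta(V^{1/(n+1)})$ is chosen so that $\mathrm{Conv}(S)$ has normalized volume at most $V$. For each $y_0\in\{0,\dots,r\}^{n-1}$, the function $\|y-y_0\|^2$ on $S$ is the restriction of an affine function with gradient $O(r)$. It vanishes at one point of $S$ and is at least 1 at the others.

Apply (7) to the convex hulls of those subsets of $S$ that contain a fixed affine basis. Here $\log|\mathcal P|=\Theta(r^{n-1})$ and $\rho/\Delta=O(r^3)$. Some member therefore has extension complexity $\Omega(r^{(n-1)/2}/\sqrt{\log r})$, as required. ■

## References

[1] G.E. Andrews, A lower bound for the volume of strictly convex bodies with many boundary lattice points, Trans. Amer. Math. Soc. 106 (1963) 270–279.

[2] G. Averkov, V. Kaibel, S. Weltge, Maximum semidefinite and linear extension complexity of families of polytopes, Math. Program. 167 (2018) 381–394.

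[3] I. Bárány, Intrinsic volumes and f-vectors of random polytopes, Math. Ann. 285 (1989) 671–699.

[4] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[5] A. Bärmann, O. Schneider, Set characterizations and convex extensions for geometric convex-hull proofs, arXiv:2101.09267.

[6] G. Ewald, D.G. Larman, C.A. Rogers, The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

[7] S. Fiorini, T. Rothvoß, H.R. Tiwary, Extended formulations for polygons, Discrete Comput. Geom. 48 (2012) 658–668.

[8] P. Hrubeš, N. Talebanfard, On the extension complexity of polytopes separating subsets of the Boolean cube, arXiv:2105.11996.

[9] M. Kwan, L. Sauermann, Y. Zhao, Extension complexity of low-dimensional polytopes, arXiv:2006.08836.

[10] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578.

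[11] T. Rothvoß, Some 0/1 polytopes need exponential size extended formulations, Math. Program. 142 (2013) 255–268.

[12] Y. Shitov, Sublinear extensions of polygons, arXiv:1412.0728 (versions 1 and 2).

[13] R.P. Stanley, Decompositions of rational convex polytopes, Ann. Discrete Math. 6 (1980) 333–342.

[14] T. Tao, V.H. Vu, Additive Combinatorics, Cambridge University Press, 2006.

[15] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.

[16] M. Zuckerberg, A Set Theoretic Approach to Lifting Procedures for 0,1 Integer Programming, Ph.D. thesis, Columbia University, 2004.

[17] M. Zuckerberg, Geometric proofs for convex hull defining formulations, Oper. Res. Lett. 44 (2016) 625–629.
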